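# Semi-Definite Localization from Random Pairs Is Rate-Optimal under Every Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor network localization is often posed as semi-definite rank minimization with an $\ell_q$ bound on the residuals, where $q$ is chosen to match the noise. We determine the best possible accuracy up to a constant factor, and show that convex programs attain it. In our model, $n$ sensors form an incoherent configuration in fixed dimension, and pairs are measured independently with expected degree $\Delta\ge C\log^8 n$. The squared distances carry independent noise with a symmetric log-concave density. Let $\omega$ be the shift that moves this density by squared Hellinger distance $1/\Delta$. With high probability, every positive semi-definite matrix that is at least as likely as the truth has mean error $O(\omega)$ in the squared distances, whatever its rank. For uniform noise on $[-\sigma,\sigma]$, every feasible point of the basic relaxation therefore has error $O(\sigma/\Delta)$, whereas least-squares guarantees scale as $\sigma/\sqrt\Delta$. We then give a short sequence of semi-definite programs that attains $O(\omega)$ without knowing the shape or the scale of the noise. Finally, near any bounded well-conditioned configuration, and for small $\omega$, no estimator improves on this order.

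**Keywords:** Semi-Definite Rank Minimization, Sensor Network Localization, Log-Concave Noise, Uniform Noise, Adaptive Estimation, Minimax Rates

## 1 Introduction

This paper studies the accuracy of the convex program

$$\min_{\mathbf X\succeq0}\ \mathcal L(\mathbf X):=\sum_{ij\in\Pi}\varphi\big(\mathcal D(\mathbf X)_{ij}-y_{ij}\big),\qquad \mathcal D(\mathbf X)_{ij}:=X_{ii}+X_{jj}-2X_{ij}. \tag{1}$$

Here $\mathbf X$ is a candidate Gram matrix for $n$ sensors, $\Pi$ is the set of measured pairs, $y_{ij}$ is a noisy squared distance, and $e^{-\varphi}$ is the noise density. The program has no rank constraint and no regularizer.

The usual objection to such relaxations is that their solutions can have high rank. Yuan and Ghanem (2016) therefore solve an anchored version of

$$\min_{\mathbf X\succeq0}\ \operatorname{rank}(\mathbf X)\quad\text{s.t.}\quad\big\|(\mathcal D(\mathbf X)_{ij}-y_{ij})_{ij\in\Pi}\big\|_q\le\delta . \tag{2}$$

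They take $q=1,2,\infty$ for Laplace, Gaussian and uniform noise, and leave $\delta$ to the user. Their experiments on randomly sampled pairs show gains over convex methods. We ask how large such gains can be, how the answer depends on the noise, and whether the noise has to be known.

**Challenges and Contributions:** All results assume incoherent positions, independently sampled pairs of expected degree $\Delta\ge C\log^8n$, and symmetric log-concave noise. Section 2.1 gives the details.

**(a)** Analyses based on a variance or a Fisher information give errors of order $\Delta^{-1/2}$, which is not the right order for noise with a sharp edge. We show that (1) has error $O(\omega)$, where $\omega$ is the Hellinger modulus of the noise (Theorem 1). The constant does not depend on the noise law, and no logarithm is lost. For uniform noise the error is $O(1/\Delta)$.

**(b)** The right loss depends on the far tail of the noise, which is hard to see before the sensors are located accurately. We learn it from the optimal *values* of a few semi-definite programs. This attains $O(\omega)$ with no choice of $q$ or $\delta$ (Theorem 2).

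**(c)** Non-convex methods might still achieve a better order. We rule this out near every bounded well-conditioned configuration when $\omega$ is small (Theorem 3). In this local minimax sense, rank minimization can improve on (1) by at most a constant factor.

**Organization and Notations:** Section 2 describes the model and earlier work. Section 3 states the results, Section 4 specializes them, and Section 5 concludes. Proofs are in the supplementary material that follows the references. Bold capitals are matrices, $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the incoherence parameter $\mu$.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

The sensors $s_1,\dots,s_n\in\mathbb R^d$, $n\ge2$, have Gram matrix $\mathbf X^*$, mean $\bar s$ and invertible empirical covariance $\boldsymbol\Sigma$. We observe $y_{ij}=\mathcal D(\mathbf X^*)_{ij}-\xi_{ij}$ for $ij\in\Pi$, and we assume the following.

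- **(A1) Incoherence.** The whitened points $w_i=\boldsymbol\Sigma^{-1/2}(s_i-\bar s)$ satisfy $\|w_i\|\le\mu$.
- **(A2) Sampling.** Each pair belongs to $\Pi$ independently with probability $p$, and $\Delta:=np\ge C\log^8n$ for a sufficiently large $C$.
- **(A3) Noise.** The $\xi_{ij}$ are independent of each other and of $\Pi$. They have a common symmetric log-concave density $f=e^{-\varphi}$, taken upper semi-continuous.

Assumption (A1) forces $d\le\mu^2$ and does not restrict the condition number of $\boldsymbol\Sigma$. For uniform points in a cube it holds with $\mu=2\sqrt d$ with high probability.

We write $e_{ij}=\mathcal D(\mathbf X-\mathbf X^*)_{ij}$, so the residual of $\mathbf X$ on a measured pair is $\xi_{ij}+e_{ij}$. Accuracy is measured over all pairs:

$$\operatorname{err}(\mathbf X)=\frac1{n^2}\sum_{i,j}|e_{ij}| .$$

The noise enters our bounds only through its Hellinger modulus:

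$$\mathcal H^2(a)=\int\Big(\sqrt{f(x)}-\sqrt{f(x+a)}\Big)^2dx,\qquad \omega=\min\{a>0:\mathcal H^2(a)=1/\Delta\}.$$

### 2.2 Related Work

Semi-definite localization was introduced by Biswas and Ye (2004), and So and Ye (2007) characterized its exactness without noise. Table 1 lists the closest guarantees for noisy data.

**Table 1:** Accuracy guarantees under noise.

| Setting and references | Guarantee |
|---|---|
| **(a)** localization with worst-case bounded noise (Javanmard and Montanari 2013) | proportional to the noise bound |
| **(b)** distance or matrix completion by penalized least squares (Zhang, Wahba, and Yuan 2016; Ding and Qi 2017; Chen et al. 2020) | square-root rate |
| **(c)** unknown regular noise (Montanari, Ruan, and Yan 2018; Feng et al. 2024) | square-root rate with a better constant |
| **(d)** uniform noise or quantization in linear models (Goyal, Vetterli, and Thao 1998; Yi and Neykov 2024; Chen and Yuan 2024) | inverse-linear rate |
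| **(e)** one location parameter with unknown noise (Kao, Xu, and Zhang 2024; Compton and Valiant 2025) | fast rates up to logarithmic factors |
| **(f)** this paper, under (A1)–(A3) | $O(\omega)$ with known or unknown noise |

Work **(a)** treats radio-range graphs, which we do not, and its noise does not average out. The bounds in **(b)** and **(c)** cannot reflect a sharp edge in the density. Line **(d)** is the origin of the inverse-linear rate. Chen and Yuan obtain it for low-rank matrices too, using a non-convex iteration and dense sub-Gaussian measurements. Line **(e)** studies adaptation to faster rates for a single parameter. To our knowledge, neither the fast rate nor adaptation to it was known for semi-definite localization.

Several of our tools are borrowed. The Hellinger modulus as a benchmark follows Le Cam, and Donoho and Liu (1991). Clipping the score is due to Huber (1964). The splitting into tangent and normal parts follows Candès and Recht (2009). Guédon and Vershynin (2016) used Grothendieck's inequality for sparse random matrices. The separation of small and large entries adapts an argument of Kahn and Szemerédi (see Feige and Ofek 2005).

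## 3 Proposed Estimators and Their Accuracy

### 3.1 A Reformulation of the Error

Positive semi-definiteness lets us describe the error of any candidate by one magnitude per sensor. Put $v_i=(1,w_i)$ and $\nu=\sqrt{1+\mu^2}$. Then $\|v_i\|\le\nu$ and $\frac1n\sum_iv_iv_i^T=\mathbf I$.

**Lemma 1.** *Assume (A1). For every $\mathbf X\succeq0$ there are vectors $\beta_i\in\mathbb R^{d+1}$, linear in $\mathbf X-\mathbf X^*$, and vectors $u_i\in\mathbb R^n$ such that, with $m_i=\|\beta_i\|$,*

$$e_{ij}=\langle\beta_i,v_j\rangle+\langle\beta_j,v_i\rangle-2\langle u_i,u_j\rangle,\qquad\|u_i\|^2\le\nu m_i,\qquad\sum_im_i\le Cn\operatorname{err}(\mathbf X). \tag{3}$$

*Proof.* See Supplement A. □

Both upper bounds come from the following growth inequality for a general convex loss.

**Proposition 1.** *Fix $K,A\ge1$, and let the constants, including the one in (A2), depend on $K,A,\mu$. Assume (A1) and (A2), and let the noise be i.i.d., symmetric and independent of $\Pi$. Let $\rho$ be an even convex function with an odd subgradient $\chi$ such that*

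$$|\chi|\le1,\qquad\mathbb E\chi(\xi)^2\le\frac K\Delta,\qquad\mathbb E\chi(\xi+L)\ge\frac L{K\Delta}\quad\text{for }K\le L\le\frac{\sqrt\Delta}K. \tag{4}$$

*With probability at least $1-n^{-A}$, every $\mathbf X\succeq0$ satisfies*

$$\sum_{ij\in\Pi}\big[\rho(\xi_{ij}+e_{ij})-\rho(\xi_{ij})\big]\ge n\big(\operatorname{err}(\mathbf X)-C\big). \tag{5}$$

*Proof.* See Supplement B. □

### 3.2 Estimation with Known and Unknown Noise

**Theorem 1. Accuracy of the relaxation.** *Assume (A1)–(A3). With probability at least $1-n^{-3}$, every $\mathbf X\succeq0$ satisfies*

$$\operatorname{err}(\mathbf X)\le\omega\left(C+\frac{\mathcal L(\mathbf X)-\mathcal L(\mathbf X^*)}n\right).$$

*In particular, every solution of (1) has error at most $C\omega$.*

*Proof.* See Supplement D. □

When $f$ is unknown, we use the optimal values

$$F(t)=\min_{\mathbf X\succeq0}\ \sum_{ij\in\Pi}\big(|\mathcal D(\mathbf X)_{ij}-y_{ij}|-t\big)_+,\qquad t\ge0 .$$

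> **Algorithm 1: Localization without a Noise Model**
>
> (S.0) Set $k=0$ and $t_0=0$. Fix a sufficiently large constant $B=B(\mu)$.
>
> (S.1) Let $\ell_k$ be the smallest number of the form $2^z$, $z\in\mathbb Z$, with $F(t_k+16\ell_k)\le F(t_k)/8$. Abort if there is no smallest one.
>
> (S.2) If $F(t_k)\ge Bn\ell_k$, set $t_{k+1}=t_k+\ell_k$, increase $k$ by one, and return to (S.1). Otherwise set $r=k$.
>
> (S.3) Output a minimizer $\hat{\mathbf X}\succeq0$ of
> $$\sum_{ij\in\Pi}\ \sum_{k=0}^r\frac1{\ell_k}\big(|\mathcal D(\mathbf X)_{ij}-y_{ij}|-t_k\big)_+ .$$

The algorithm has three notable properties.

**(a) Inputs.** It uses only the data and a bound on $\mu$. It needs neither $f$ nor $d$, and it does not split the sample.

**(b) Subproblems.** Each subproblem is a semi-definite program. Its minimum is attained, because sublevel sets are bounded once each connected component of $\Pi$ is centered.

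**(c) Thresholds.** The $t_k$ move through the tail of the noise, and $\ell_k$ estimates its local scale. Step (S.2) stops when only a constant number of measurements per sensor lie beyond the threshold.

**Theorem 2. Accuracy of Algorithm 1.** *Assume (A1)–(A3). With probability at least $1-n^{-3}$, Algorithm 1 returns $\hat{\mathbf X}$ with $\operatorname{err}(\hat{\mathbf X})\le C\omega$. On this event it needs $O\big(\log\Delta+\log(2+\max|y_{ij}|/\mathbb E|\xi|)\big)$ semi-definite programs.*

*Proof.* See Supplement E. □

### 3.3 Optimality and Sensor Positions

Call a configuration *$\gamma$-conditioned* if $\|s_i-\bar s\|\le1$ for all $i$ and $\boldsymbol\Sigma\succeq\gamma\mathbf I$, where $\gamma>0$.

**Theorem 3. Lower bound.** *Assume (A2) and (A3). Fix a $\gamma$-conditioned configuration, and suppose $\omega\le\sqrt\gamma$. For every estimator of the squared distances, even one that knows $f$ and this configuration, there is a configuration $(s_i')$ with the following properties. It satisfies $\|s_i'-s_i\|\le\omega/12$ and (A1) with $\mu=2/\sqrt\gamma$. When it is the truth, the estimator has mean absolute error at least $\gamma\omega/400$ with probability at least $\gamma/800$.*

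*Proof.* See Supplement F. □

To obtain positions from $\mathbf X$, take centered vectors whose squared distances are $\mathcal D(\mathbf X)$. Let $\hat s_i\in\mathbb R^d$ be their first $d$ principal components.

**Lemma 2.** *For a $\gamma$-conditioned configuration there are constants $c,C$, depending only on $\gamma$, with the following property. If $\mathbf X\succeq0$ and $\operatorname{err}(\mathbf X)\le c$, then some isometry $\mathcal R$ of $\mathbb R^d$ satisfies $\frac1n\sum_i\|\hat s_i-\mathcal R s_i\|\le C\operatorname{err}(\mathbf X)$.*

*Proof.* See Supplement G. □

Conversely, positions with mean error $\epsilon$ give squared distances with mean error at most $12\epsilon$ in the setting of Theorem 3, after truncating the estimated distances at $3$. So for fixed $\gamma$ and small $\omega$, the optimal order of the position error is also $\omega$.

### 3.4 Discussions

Two features of the proof deserve comment. First, $\omega$ is the scale at which each sensor has only a constant amount of information. Some sensors are then poorly constrained, and a union bound over sensors would lose a logarithm. We instead sort the magnitudes $m_i$ and use the stronger curvature that the loss has at larger errors.

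Second, overfitting lowers $F(t)$ by only $O(n)$ times the local scale of the tail. Hence $F$ reveals the noise law down to tail probability of order $1/\Delta$, and this is the resolution that the final loss requires.

## 4 Results for Specific Noise Types

Table 2 follows by evaluating $\mathcal H^2$. Algorithm 1 attains each of these orders.

**Table 2:** Optimal orders for noise of scale $\sigma$.

| Noise | Order of $\omega$ |
|---|---|
| Laplace ($q=1$) or Gaussian ($q=2$) | $\sigma\Delta^{-1/2}$ |
| uniform on $[-\sigma,\sigma]$ ($q=\infty$) | $\sigma\Delta^{-1}$ |
| $f(x)\propto(1-x^2/\sigma^2)_+^{\alpha}$, fixed $0<\alpha<1$ | $\sigma\Delta^{-1/(1+\alpha)}$ |

**Norm constraints.** For the three classical noise types, minimizing the corresponding $\ell_q$ norm of the residuals over $\mathbf X\succeq0$ solves (1). No knowledge of $\sigma$ is needed.

**Uniform noise.** Here $\omega=\sigma/\Delta$, and $\mathcal L$ is constant where it is finite. Under (A1) and (A2), with high probability, *every* feasible point of (2) with $q=\infty$ and $\delta=\sigma$ has error at most $C\sigma/\Delta$. The guarantee survives any further constraints, such as anchors or additional measurements.

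**Quantization.** Rounding with step $\tau$ and independent subtractive uniform dither produces uniform noise. Under (A1) and (A2), the quantized data therefore determine the squared distances to mean error $O(\tau/\Delta)$.

**Known diagonal.** If $\mathbf X$ and $\mathbf X^*$ have the same diagonal, then $e_{ij}=-2(\mathbf X-\mathbf X^*)_{ij}$. Theorems 1 and 2 thus also cover the completion of correlation matrices whose factors satisfy (A1).

## 5 Conclusions

For incoherent networks with independently sampled pairs and symmetric log-concave noise, semi-definite programs attain the order of accuracy given by the Hellinger modulus. They do so without a rank constraint, and even when the noise law is unknown. Our bounds concern the mean error, and their constants depend on $\mu$. Radio-range graphs, asymmetric noise, degrees below $\log^8n$ and sharp dependence on the dimension remain open.

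## References

Biswas, P., and Ye, Y. 2004. Semidefinite programming for ad hoc wireless sensor network localization. In *IPSN*, 46–54.

Candès, E. J., and Recht, B. 2009. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9.

Chen, J., and Yuan, M. 2024. Optimal quantized compressed sensing via projected gradient descent. Preprint.

Chen, Y.; Chi, Y.; Fan, J.; Ma, C.; and Yan, Y. 2020. Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* 30.

Compton, S., and Valiant, G. 2025. Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Ding, C., and Qi, H.-D. 2017. Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction. *Math. Program.* 164.

Donoho, D. L., and Liu, R. C. 1991. Geometrizing rates of convergence, II. *Ann. Statist.* 19.

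Feige, U., and Ofek, E. 2005. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* 27.

Feng, O. Y.; Kao, Y.-C.; Xu, M.; and Samworth, R. J. 2024. Optimal convex M-estimation via score matching. Preprint.

Goyal, V. K.; Vetterli, M.; and Thao, N. T. 1998. Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms. *IEEE Trans. Inf. Theory* 44.

Guédon, O., and Vershynin, R. 2016. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields* 165.

Huber, P. J. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Javanmard, A., and Montanari, A. 2013. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13.

Kao, Y.-C.; Xu, M.; and Zhang, C.-H. 2024. Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. In *COLT*.

Montanari, A.; Ruan, F.; and Yan, J. 2018. Adapting to unknown noise distribution in matrix denoising. Preprint.

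So, A. M.-C., and Ye, Y. 2007. Theory of semidefinite programming for sensor network localization. *Math. Program.* 109.

Yi, Y., and Neykov, M. 2024. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli* 30.

Yuan, G., and Ghanem, B. 2016. A proximal alternating direction method for semi-definite rank minimization. In *AAAI*.

Zhang, L.; Wahba, G.; and Yuan, M. 2016. Distance shrinkage and Euclidean embedding via regularized kernel estimation. *J. R. Stat. Soc. B* 78.

## Supplementary Material

We use two standard inequalities repeatedly.

*Bernstein's inequality.* A sum of independent centered variables, each bounded by $M$ and with total variance $V$, has absolute value at most $\sqrt{2Vx}+Mx$ with probability at least $1-2e^{-x}$.

*Grothendieck's inequality.* Let $\gamma_2(\mathbf M)$ be the least value of $\max_{i,j}\|x_i\|\|y_j\|$ over representations $M_{ij}=\langle x_i,y_j\rangle$. Then $|\langle\mathbf G,\mathbf M\rangle|\le2\gamma_2(\mathbf M)\|\mathbf G\|_{\infty\to1}$, where $\|\mathbf G\|_{\infty\to1}$ is the maximum of $x^T\mathbf Gy$ over sign vectors. The norm $\gamma_2$ bounds every entry and is submultiplicative under entrywise products.

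### A Proof of Lemma 1

Let $\mathbf W$ have rows $w_i$ and let $\mathbf E=(e_{ij})$. Define the orthogonal projections $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^T/n$, $\mathbf P=\mathbf W\mathbf W^T/n$ and $\mathbf Q=\mathbf J-\mathbf P$. Put

$$\mathbf Y=\mathbf J(\mathbf X-\mathbf X^*)\mathbf J=-\tfrac12\mathbf J\mathbf E\mathbf J,\qquad\mathbf Z=(\mathbf I-\mathbf P/2)\mathbf Y\mathbf W/n .$$

Then $\mathcal D(\mathbf Y)=\mathbf E$ and $\mathbf Y=\mathbf Z\mathbf W^T+\mathbf W\mathbf Z^T+\mathbf Q\mathbf Y\mathbf Q$. Since $\mathbf Q\mathbf X^*=0$, the last term equals $\mathbf Q\mathbf X\mathbf Q\succeq0$, so it is the Gram matrix of some vectors $u_i$. Writing $z_i$ for the rows of $\mathbf Z$, we obtain

$$e_{ij}=2\langle w_i-w_j,z_i-z_j\rangle+\|u_i-u_j\|^2 .$$

This is the identity in (3) with $\beta_i=(\|u_i\|^2+2\langle z_i,w_i\rangle,\,-2z_i)$, which is linear in $\mathbf Y$. Moreover, $\|u_i\|^2=\langle\beta_i,v_i\rangle\le\nu m_i$.

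The entries of $\mathbf P$ are at most $\mu^2/n$ in absolute value. Hence $\mathbf J$ and $\mathbf P$ have bounded $\ell_1$ operator norms, and $\sum_i\|z_i\|\le Cn\operatorname{err}(\mathbf X)$. Since $\mathbf E$ has zero diagonal,

$$\sum_i\|u_i\|^2=-\tfrac12\operatorname{tr}(\mathbf Q\mathbf E)=\tfrac12\sum_{i,j}\Big(\tfrac1n+P_{ij}\Big)e_{ij}\le Cn\operatorname{err}(\mathbf X).$$

These two bounds give the last claim in (3). □

### B Proof of Proposition 1

Let $\lambda_k=\log(en/k)$ for $1\le k\le n$. The quantity $k\lambda_k$ is increasing and exceeds $\log n$. There are at most $e^{2k\lambda_k}$ signed subsets of size $k$. Consequently, a failure probability $e^{-Ck\lambda_k}$ with $C$ large permits a union bound over $e^{O(k\lambda_k)}$ choices and over all $k$, at total cost $n^{-A}/10$. All union bounds below have this form. None of the events depends on $\mathbf X$.

**Step 1: a gauge.** Sort the magnitudes as $m_{(1)}\ge\dots\ge m_{(n)}$, and define

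$$N=\max_k\ \frac kn\,\lambda_k^4\,m_{(k)} .$$

Divide the sorted indices into the blocks $[2^a,2^{a+1})$. On block $a$ we have $m_i\le Nn2^{-a}\lambda_{2^a}^{-4}$. The numbers $\lambda_{2^a}\ge1$ form an arithmetic progression with step $\log2$. Therefore

$$\sum_{l\le k}m_{(l)}\le CnN\lambda_k^{-3}. \tag{6}$$

By (3), $|e_{ij}|\le2\nu(m_i+m_j)$. Hence $\operatorname{err}(\mathbf X)\le CN$.

**Step 2: the linear term.** Let $G_{ij}=\mathbf 1\{ij\in\Pi\}\chi(\xi_{ij})$ and $G_{ii}=0$. The entries above the diagonal are independent and symmetrically distributed. They are bounded by $1$ and have variance at most $K/n$. Bernstein's inequality and a union bound give, for every set $S$ of size $k$,

$$\sum_{i\in S}\Big\|\sum_jG_{ij}v_j\Big\|\le Ck\lambda_k,\qquad\sum_{i\in S}\sum_jG_{ij}^2\le Ck\lambda_k. \tag{7}$$

For the first bound, fix one coordinate of the $v_j$ and a sign for each $i\in S$.

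Next take $|S|=k\le l=|T|$, and split the entries of $\mathbf G$ at the level $\zeta=\sqrt{k\lambda_k/(l\lambda_l)}$. By (7), the entries of absolute value above $\zeta$ contribute at most $Ck\lambda_k/\zeta$ to $\|\mathbf G_{S\times T}\|_{\infty\to1}$. The remaining entries are still centered, by symmetry. By Bernstein's inequality with $x=Cl\lambda_l$ and a union bound, they contribute at most $C\big(\sqrt{(kl/n)\,l\lambda_l}+\zeta l\lambda_l\big)$. Thus, for all $S$ and $T$,

$$\|\mathbf G_{S\times T}\|_{\infty\to1}\le C\sqrt{k\lambda_k\,l\lambda_l}. \tag{8}$$

By (3),

$$\sum_{i<j}G_{ij}e_{ij}=\sum_i\Big\langle\beta_i,\sum_jG_{ij}v_j\Big\rangle-\sum_{i,j}G_{ij}\langle u_i,u_j\rangle .$$

Applying (7) to each block bounds the first sum by $CnN\sum_a\lambda_{2^a}^{-3}$. Applying (8) and Grothendieck's inequality to each pair of blocks bounds the second by $CnN(\sum_a\lambda_{2^a}^{-3/2})^2$. Both series are bounded. So there is a constant $C_0$ with

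$$\Big|\sum_{i<j}G_{ij}e_{ij}\Big|\le C_0nN,\qquad\operatorname{err}(\mathbf X)\le C_0N. \tag{9}$$

**Step 3: the curvature term.** Put

$$\Gamma_{ij}(x)=\mathbf 1\{ij\in\Pi\}\big[\rho(\xi_{ij}+x)-\rho(\xi_{ij})-\chi(\xi_{ij})x\big].$$

This function is convex and nonnegative, and it vanishes at $0$. Fix $L\in[K,\sqrt\Delta/K]$. The variables $\chi(\xi+L)-\chi(\xi)$ and $\chi(\xi)-\chi(\xi-L)$ lie in $[0,2]$ and have the same mean, which is at least $L/(K\Delta)$. Multiply them by the sampling indicator and by a deterministic factor of at most one. This gives variables $\Psi_{ij}^\pm\in[0,2]$, independent across pairs, with mean exactly $L/(Kn)$. By convexity,

$$\Gamma_{ij}(x)\ge\Psi_{ij}^+(x-L)_++\Psi_{ij}^-(-x-L)_+ . \tag{10}$$

We shall find a constant $R$ such that

$$N=R\quad\Longrightarrow\quad\sum_{i<j}\Gamma_{ij}(e_{ij})\ge2C_0nR. \tag{11}$$

Assume $N=R$, and let $k$ attain the maximum in the definition of $N$. Put $\tau=m_{(k)}=Rn/(k\lambda_k^4)$. We distinguish two cases, using a constant $\epsilon$ that is fixed in Step 4.

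**Step 4: concentrated errors, $k\le\epsilon n$.** Let $S$ consist of the $k$ indices with the largest magnitudes. Put $\eta=(24\nu)^{-2}$ and $T=\{j:m_j>\eta\tau\}\supseteq S$. For $l=|T|$, the definition of $N$ gives

$$l/k\le\eta^{-1}(\lambda_k/\lambda_l)^4\le\eta^{-1}\big(1+\log(l/k)\big)^4 .$$

Hence $l\le C_1k$ for a constant $C_1$. Set $\epsilon=1/(4\nu^2C_1)$, so that $|T|\le n/(4\nu^2)$.

Fix a $1/(8\nu)$-net of the unit sphere of $\mathbb R^{d+1}$, of constant size. For $i\in S$, let $b_i$ be a net point nearest to $\beta_i/m_i$. Put $V_i=\{j:|\langle b_i,v_j\rangle|\ge1/2\}$. Since $\frac1n\sum_j\langle b_i,v_j\rangle^2=1$, we have $|V_i|\ge3n/(4\nu^2)$. Thus $|V_i\setminus T|\ge n/(2\nu^2)$.

For $i\in S$ and $j\in V_i\setminus T$, we have $m_j\le\eta m_i$, so (3) yields

$$\big|e_{ij}/m_i-\langle b_i,v_j\rangle\big|\le\tfrac18+3\nu\sqrt\eta=\tfrac14 .$$

Therefore $e_{ij}$ has the sign of $\langle b_i,v_j\rangle$, and $|e_{ij}|\ge\tau/4$.

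Use (10) with $L=C_2\lambda_k^4$, where $C_2$ is a large constant. This value is admissible by (A2). It is at most $\tau/8$ once $R\ge8C_2\sup_{0<x\le1}x\log^8(e/x)$. Hence

$$\sum_{i<j}\Gamma_{ij}(e_{ij})\ge\frac\tau8\sum_{i\in S}\ \sum_{j\in V_i\setminus T}\Psi_{ij}^{\operatorname{sign}\langle b_i,v_j\rangle}.$$

For fixed $S$, $T$ and $(b_i)$, the double sum has independent terms and mean at least $kL/(2K\nu^2)$. By Chernoff's bound, it is at least half its mean except with probability $e^{-ckL}$. There are $e^{O(k\lambda_k)}$ choices of $S$, $T$ and $(b_i)$. For large $C_2$ the bound therefore holds for all of them, and

$$\sum_{i<j}\Gamma_{ij}(e_{ij})\ge\frac{\tau kL}{32K\nu^2}=\frac{C_2nR}{32K\nu^2}\ge2C_0nR .$$

**Step 5: spread errors, $k>\epsilon n$.** Now $\sum_im_i\ge k\tau\ge cnR$. By (3), $\sum_{i,j}|e_{ij}|\ge c_1n^2R$ for a constant $c_1>0$.

Form $\mathbf E'$ by setting to zero the rows and columns of the $\lfloor\epsilon'n\rfloor$ indices with the largest magnitudes. By (6), this removes absolute sum at most $Cn^2R\,(\log^{-3}(e/\epsilon')+\epsilon')$. Choose the constant $\epsilon'$ so that at least half of $c_1n^2R$ remains. Then Cauchy–Schwarz gives $\sum_{i<j}(e'_{ij})^2\ge c_1^2n^2R^2/8$.

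The remaining indices have $m_i\le R/\epsilon'$, so (3) gives $\gamma_2(\mathbf E')\le C_3R$ for a constant $C_3\ge1$. Put $\theta_{ij}=e'_{ij}/(C_3R)\in[-1,1]$. For an admissible constant $L\le R$, (10) implies

$$\Gamma_{ij}(e_{ij})\ge\tfrac12\Psi_{ij}^+(1+\theta_{ij})(e'_{ij}-L)+\tfrac12\Psi_{ij}^-(1-\theta_{ij})(-e'_{ij}-L).$$

Each of the two coefficient matrices has $\gamma_2$ norm at most $2C_3R$. Bernstein's inequality and a union bound over sign vectors give $\|\boldsymbol\Psi^\pm-\mathbb E\boldsymbol\Psi^\pm\|_{\infty\to1}\le Cn\sqrt L$. By Grothendieck's inequality, replacing $\boldsymbol\Psi^\pm$ by its mean changes the sum by at most $CnR\sqrt L$. Therefore

$$\sum_{i<j}\Gamma_{ij}(e_{ij})\ge\frac L{Kn}\sum_{i<j}(\theta_{ij}e'_{ij}-L)-CnR\sqrt L\ \ge\ (cL-C\sqrt L)\,nR-L^2n .$$

Here $c$ and $C$ do not depend on $L$ or $R$. Choose $L$ with $cL-C\sqrt L\ge3C_0$. Then choose $R\ge\max(L,L^2/C_0)$, also large enough for Step 4. This proves (11).

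**Step 6: conclusion.** Let $\Phi(\mathbf X)$ be the left side of (5). It is convex, vanishes at $\mathbf X^*$, and is the sum of the linear and curvature terms. By (9) and (11), $\Phi\ge C_0nR$ whenever $N=R$.

The gauge $N$ is homogeneous in $\mathbf X-\mathbf X^*$, and the segment from $\mathbf X^*$ to $\mathbf X$ is positive semi-definite. For $N\ge R$, convexity therefore gives $\Phi\ge C_0nN\ge n\operatorname{err}(\mathbf X)$. For $N<R$, (9) and $\Gamma_{ij}\ge0$ give $\Phi\ge-C_0nR\ge n(\operatorname{err}(\mathbf X)-2C_0R)$. □

### C Facts on Log-Concave Noise

Let $\varphi'$ be the right derivative on $[0,\infty)$, equal to $+\infty$ from the end of the support onward. For $t\ge0$ and $a>0$, define

$$b=\sup\{x:f(x)\ge f(0)/2\},\qquad\Lambda(t,a)=\mathbb P(|\xi-t|\le a).$$

By symmetry, $\Lambda(t,a)$ is the mean of the function $\operatorname{sign}(x)\mathbf 1\{|x|>t\}$ at $x=\xi+a$. Where $P(t):=\mathbb P(|\xi|>t)$ is positive, define also

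$$T(t)=\mathbb E(|\xi|-t)_+,\qquad g(t)=T(t)/P(t),\qquad h(t)=2f(t)/P(t).$$

**Lemma 3.** *Under (A3), the following hold.*

1. *$1/4\le bf(0)\le1$.*
2. *$\Lambda(t,a)\ge\min(af(t),1)/8$.*
3. *$\Lambda(t,a)\ge a\Lambda(t,1)/8$ whenever $2\le a\le b$.*
4. *$\mathcal H^2(a)\le2\int_{a/2}^\infty\min(1,a\varphi'(y))\,(f(y-a)-f(y))\,dy$.*
5. *The function $g$ is nonincreasing, $\varphi'\le h$, and $1/2\le gh\le1$. For $y\ge0$ and $g=g(t)$,*
$$1-\frac yg\le\frac{P(t+y)}{P(t)}\le e^{-y/(2g)},\qquad1-\frac yg\le\frac{T(t+y)}{T(t)}\le e^{-y/g}.$$

*Proof.* (1) Integrating $f\ge f(0)/2$ over $(-b,b)$ gives the upper bound. For $x>b$, log-concavity gives $f(x)\le f(0)2^{-x/b}$. Hence $1/2\le2bf(0)$.

(2) If $a\le t$, then $f\ge f(t)$ on $[t-a,t]$. Otherwise the interval $[t-a,t+a]$ contains $[0,a]$, which has mass at least $\min(a,b)f(0)/2$. Now use (1).

(3) We have $\Lambda(t,1)\le2f((t-1)_+)$. The interval $[t-a,t-1]$ has length at least $a/2$, and $f\ge f((t-1)_+)/2$ in its interior.

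(4) The integrand $(\sqrt{f(y-a)}-\sqrt{f(y)})^2$ is symmetric about $a/2$. For $x\ge x'\ge0$ we have $(\sqrt x-\sqrt{x'})^2\le(x-x')\min(1,\log(x/x'))$. Finally, $\varphi(y)-\varphi(y-a)\le a\varphi'(y)$.

(5) Tail integrals of log-concave functions are log-concave, by Prékopa's theorem. So $P$ and $T$ are log-concave on $[0,\infty)$, with logarithmic derivatives $-h$ and $-1/g$. Both are also convex. This gives the monotonicity of $g$, the bounds on $T$, and

$$1-h(t)y\le P(t+y)/P(t)\le e^{-h(t)y}.$$

Integrating in $y$ gives $1/2\le gh\le1$, and hence the bounds on $P$. Integrating $f(t+y)\le f(t)e^{-\varphi'(t)y}$ gives $\varphi'\le h$. □

### D Proof of Theorem 1

Rescale the data so that $\omega=1$, which does not affect (A1). Let $\chi$ be the odd function equal to $\min(\varphi',1)$ on $(0,\infty)$. Put $\rho(x)=\varphi(0)+\int_0^{|x|}\chi$. Then $\rho$ is convex and $\rho\le\varphi$. We verify (4) with $K=18$.

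*Variance.* For $x>0$ we have $f(x+1)\le f(x)e^{-\chi(x)}$. Therefore

$$\frac1\Delta=\mathcal H^2(1)\ge\int_0^\infty f\,(1-e^{-\chi/2})^2\ge\frac1{18}\mathbb E\chi(\xi)^2 .$$

*Slope.* By Lemma 3(4),

$$\frac1\Delta\le2\int_0^\infty\chi(y)\big(f(y-1)-f(y+1)\big)dy=2\,\mathbb E\chi(\xi+1).$$

Since $\chi$ is a positive mixture of odd step functions, $\mathbb E\chi(\xi+a)$ is the same mixture of the $\Lambda(t,a)$. Lemma 3(3) then gives $\mathbb E\chi(\xi+L)\ge L/(16\Delta)$ for $2\le L\le b$.

The total variation distance between $f$ and its unit shift is $\mathbb P(|\xi|\le1/2)$. This is at most $\mathcal H(1)=\Delta^{-1/2}$, and by Lemma 3(1) it is at least $\min(1/(8b),1/4)$. As $\Delta>16$, we get $b\ge\sqrt\Delta/8$. This proves (4).

*Cost of clipping.* Let $a=\inf\{x\ge0:\varphi'(x)\ge1\}$. The variable $U=(\varphi-\rho)(\xi)\ge0$ vanishes unless $|\xi|>a$. That event has probability at most $\mathbb E\chi(\xi)^2\le18/\Delta$. Suppose its probability is positive. On it, $U\le\varphi(\xi)-\varphi(a)$.

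The function $\bar f(y)=f(a+y)/f(a)$ satisfies $\sqrt{\bar f(2y)}\le\bar f(y)$. Hence

$$\mathbb E\big[e^{U/2}\,\big|\,|\xi|>a\big]\le\frac{\int_0^\infty\sqrt{\bar f}}{\int_0^\infty\bar f}\le2 .$$

In all cases, then, $\mathbb Ee^{U/2}\le1+18/\Delta$. It follows that $\mathbb E\exp(\frac12\sum_\Pi U_{ij})\le e^{9n}$. So $\sum_\Pi U_{ij}\le20n$ with probability at least $1-e^{-n}$.

Proposition 1 with $A=4$ now gives, for all $\mathbf X\succeq0$,

$$\mathcal L(\mathbf X)\ge\sum_\Pi\rho(\xi_{ij}+e_{ij})\ge\mathcal L(\mathbf X^*)-20n+n(\operatorname{err}(\mathbf X)-C).$$

Undoing the rescaling proves the theorem. □

### E Proof of Theorem 2

Throughout we use Proposition 1 with $A=220$. Put $\bar m=p\binom n2\in[n\Delta/4,n\Delta/2]$.

**Step 1: $F$ estimates the tail.** We show that there is a constant $B_0\ge1$ with the following property. For each fixed $t$ with $D:=\Delta P(t)\ge B_0$, with probability at least $1-2n^{-220}$,

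$$\tfrac12\bar mT(t)\le F(t)\le2\bar mT(t),\qquad F(t+4g(t))\le\tfrac1{16}\bar mT(t). \tag{12}$$

Write $g=g(t)$ and $P=P(t)$. By Lemma 3(5), the variable $(|\xi|-t)_+$ has $l$th moment at most $P\,l!\,(2g)^l$.For $t'\in\{t,t+4g\}$, apply the moment form of Bernstein's inequality. Except with probability $e^{-cn}$, the sum $\sum_\Pi(|\xi_{ij}|-t')_+$ is within $0.01\,\bar mT(t)$ of $\bar mT(t')$. Taking $\mathbf X=\mathbf X^*$ gives both upper bounds in (12), since $e^{-4}+0.01<1/16$.

For the lower bound, measure the data in units of $a=g/\sqrt D$, and use the loss $x\mapsto(|ax|-t)_+/g$. Its subgradient $\chi$ satisfies $|\chi|\le1$ and $\mathbb E\chi^2=1/\Delta$. We have $f(t)\ge P/(4g)$ and $D\le\Delta$. So for $L\le\sqrt\Delta$, Lemma 3(2) gives

$$\mathbb E\chi(\xi/a+L)=\frac{\Lambda(t,La)}{\sqrt D}\ge\min\Big(\frac L{32\Delta},\frac1{8\sqrt D}\Big)=\frac L{32\Delta}.$$

Proposition 1 yields $F(t)\ge0.99\,\bar mT(t)-Cng$. Since $\bar mT(t)\ge nDg/4$, this proves (12) when $B_0$ is large.

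**Step 2: the algorithm follows one of few paths.** Write $P_k=P(t_k)$ and $g_k=g(t_k)$. Call a sequence $(t_k,\ell_k)_{k\le r}$ *admissible* if:

- $t_0=0$ and $t_{k+1}=t_k+\ell_k$;
- each $\ell_k$ is a power of two in $(g_k/64,\,g_k/2)$;
- $\Delta P_r\ge2B_0$.

Along such a sequence, Lemma 3(5) gives

$$P_k/2\le P_{k+1}\le e^{-1/128}P_k,\qquad g_k/2\le g_{k+1}\le g_k. \tag{13}$$

Thus $r\le128\log\Delta$. Each step has at most five choices, so there are at most $n^{210}$ admissible sequences. This family is deterministic.

Since $P(t_k+g_k/4)\ge\frac34P_k$, a union bound lets us assume (12) at $t_k$ and at $t_k+g_k/4$ for every admissible sequence and every $k$. This covers any point reached by admissible steps at which $\Delta P\ge2B_0$. At such a point,

$$F(t_k+g_k/4)\ge\tfrac38\bar mT(t_k)>F(t_k)/8,\qquad F(t_k+4g_k)\le F(t_k)/8 .$$

As $F$ is nonincreasing, (S.1) selects $16\ell_k\in(g_k/4,8g_k)$, which is an admissible step. By (12),

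$$\frac{\Delta P_k}4\le\frac{F(t_k)}{n\ell_k}\le64\,\Delta P_k .$$

Take $B\ge256B_0$. If the algorithm continues, then $\Delta P_k\ge4B_0$, so $\Delta P_{k+1}\ge2B_0$ by (13). Initially $\Delta P_0=\Delta\ge2B_0$. By induction, the algorithm produces an admissible sequence and stops with

$$1\le\Delta P_r\le4B. \tag{14}$$

By (13), consecutive $\ell_k$ have bounded ratios, so each step after the first needs $O(1)$ evaluations of $F$. The first step can be found by repeated halving, starting above $\max|y_{ij}|$, where $F$ vanishes. Since $g_0=\mathbb E|\xi|$, this gives the stated number of programs.

**Step 3: the final loss is accurate.** Fix an admissible sequence. Let $\rho(x)=\sum_k(|x|-t_k)_+/\ell_k$, with odd subgradient $\chi$, and set

$$\mathcal I=\sum_{k=0}^r\frac{P_k}{\ell_k^2},\qquad\omega'=(\Delta\mathcal I)^{-1/2}.$$

The geometric decay in (13) and Cauchy–Schwarz give

$$\mathbb E\chi(\xi)^2=\sum_{k,l}\frac{P_{\max(k,l)}}{\ell_k\ell_l}\le\sum_{k,l}e^{-|k-l|/256}\frac{\sqrt{P_kP_l}}{\ell_k\ell_l}\le C\mathcal I,$$

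$$|\chi|\le\Big(\mathcal I\sum_kP_k^{-1}\Big)^{1/2}\le C/\omega' .$$

We also have $f(t_k)\ge P_k/(256\ell_k)$. Lemma 3(1) and (2) therefore give $\mathbb E\chi(\xi+a)\ge a\mathcal I/2048$ for $0<a\le b$. Finally,

$$b\sqrt{\mathcal I}\ge b/\ell_0\ge2bh(0)=4bf(0)\ge1,$$

so $b/\omega'\ge\sqrt\Delta$.

In units of $\omega'$, a constant multiple of $\rho$ thus satisfies (4) with an absolute constant $K$. Apply Proposition 1 to all admissible sequences at once. A minimizer in (S.3) has loss no larger than that of $\mathbf X^*$. Hence $\operatorname{err}(\hat{\mathbf X})\le C\omega'$.

**Step 4: comparison with $\omega$.** By (14), $\omega'\le\ell_r/\sqrt{\Delta P_r}\le g_r$. Let $0<a\le\omega'$. Since $\varphi'(t_k)\le1/g_k\le1/a$,

$$\int_{\max(t_k,a/2)}^\infty\big(f(y-a)-f(y)\big)dy\le af\big((t_k-a)_+\big)\le e\,af(t_k)\le\frac{CaP_k}{g_k}.$$

In Lemma 3(4), bound the minimum by $a/g_{k+1}$ on $[t_k,t_{k+1}]$ for $k<r$, and by $1$ beyond $t_r$. With (13), this gives

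$$\mathcal H^2(a)\le C\sum_{k<r}\frac{a^2P_k}{g_kg_{k+1}}+\frac{CaP_r}{g_r}\le C\Big(a^2\mathcal I+a\sqrt{P_r\mathcal I}\Big).$$

By (14), the right side is below $1/\Delta$ for all $a\le c\,\omega'$, if $c$ is small enough. Hence $\omega'\le C\omega$. The total failure probability is less than $n^{-3}$. □

### F Proof of Theorem 3

Fix a unit vector $v$, and put $a=\omega/12\le1/12$. Since the configuration has diameter at most $2$,

$$\sum_{i,j}|\langle v,s_i-s_j\rangle|\ge\tfrac12\sum_{i,j}\langle v,s_i-s_j\rangle^2\ge\gamma n^2 .$$

Averaging over subsets, we find a set $S$ with $\sum_{i\in S,\,j\notin S}|\langle v,s_i-s_j\rangle|\ge\gamma n^2/4$.

Move each sensor in $S$ by $\pm av$, with independent uniform signs. Each resulting configuration has radius at most $1+2a$ and covariance at least $(\sqrt\gamma-a)^2\mathbf I$. It therefore satisfies (A1) with $\mu=2/\sqrt\gamma$.

Every squared distance stays within $\omega$ of its original value. Clipping the estimator to these intervals cannot increase its error, so we may assume that its error is at most $2\omega$.

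Flipping the sign at $i$ changes only the squared distances at $i$, each by at most $12a=\omega$. For each such pair, the two laws of the observation have Hellinger affinity at least $1-p/(2\Delta)=1-1/(2n)$. The two laws of the whole data therefore have affinity at least $1/2$. By Cauchy–Schwarz, the minimum of their densities has integral at least $1/8$.

For $i\in S$ and $j\notin S$, the flip changes the squared distance by $4a|\langle v,s_i-s_j\rangle|$. Averaged over the signs, the expected absolute error on this pair is thus at least $\frac a4|\langle v,s_i-s_j\rangle|$. Summing over these pairs, some choice of signs has expected mean error at least $a\gamma/16=\gamma\omega/192$. Since the error is at most $2\omega$, it is at least $\gamma\omega/400$ with probability at least $\gamma/800$. □

### G Proof of Lemma 2

Center the sensors, and put $\epsilon=\operatorname{err}(\mathbf X)$. Assumption (A1) holds with $\mu=\gamma^{-1/2}$. Let $q_i$ be centered vectors with Gram matrix $\mathbf J\mathbf X\mathbf J$. Regress them on the $w_i$:

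$$q_i=\mathbf Aw_i+u_i,\qquad\sum_iu_iw_i^T=0 .$$

In the notation of Supplement A, the $u_i$ have Gram matrix $\mathbf Q\mathbf Y\mathbf Q$. The vectors $\mathbf A^Tu_i$ are the rows of $\mathbf Q\mathbf Y\mathbf W/n$, and $\mathbf A^T\mathbf A=\boldsymbol\Sigma+\mathbf W^T\mathbf Y\mathbf W/n^2$. The estimates made there give

$$\frac1n\sum_i\|u_i\|^2+\frac1n\sum_i\|\mathbf A^Tu_i\|+\|\mathbf A^T\mathbf A-\boldsymbol\Sigma\|\le C\epsilon .$$

Let $\mathbf P_0$ be the projection onto the range of $\mathbf A$. For small $\epsilon$ we have $\mathbf A^T\mathbf A\succeq\gamma\mathbf I/2$, and

$$\mathbf P_0q_i=\mathbf Aw_i+\mathbf A(\mathbf A^T\mathbf A)^{-1}\mathbf A^Tu_i .$$

Write $\mathbf A=\mathbf O(\mathbf A^T\mathbf A)^{1/2}$ with $\mathbf O$ an isometry, and recall that $s_i=\boldsymbol\Sigma^{1/2}w_i$. The points $\mathbf P_0q_i$ are then within mean distance $C\epsilon$ of the points $\mathbf Os_i$.

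The covariance of the $q_i$ is $\mathbf A\mathbf A^T+\frac1n\sum_iu_iu_i^T$. By the Davis–Kahan theorem, the projection $\mathbf P_1$ onto its top $d$ eigenvectors satisfies $\|\mathbf P_1-\mathbf P_0\|\le C\epsilon$. The $q_i$ have bounded mean norm, so the points $\mathbf P_1q_i$ are also within mean distance $C\epsilon$ of the $\mathbf Os_i$. Finally, an orthogonal map within $C\epsilon$ of the identity carries the range of $\mathbf P_0$ to that of $\mathbf P_1$. Composing it with $\mathbf O$ gives $\mathcal R$. □
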